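\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\Var{\mathrm{Var}}
\def\Re{\mathrm{Re}\,}

\begin{document}

\begin{center}
{\Large\textbf{Optimal estimation of the amplitude in fractional Ornstein--Uhlenbeck processes with periodic mean and unknown phase}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study fractional Ornstein--Uhlenbeck processes of the first and second kind, with known Hurst parameter $\frac12<H<1$, observed continuously on $[0,T]$. The periodic mean has a known period and a known bounded shape. Its amplitude, phase and level, and the rate of mean reversion, are unknown. For every nonconstant shape we find the minimax rate for the amplitude over compact parameter sets on which the amplitude is positive. A Kullback--Leibler divergence gives this rate up to an arbitrarily small relative change of $T$, and an explicit integral gives it up to a further factor $2$ in $T$. The rate is $T^{-1/2}$ exactly when the shape has Sobolev regularity $H-\frac12$, and every faster polynomial rate occurs. We also characterize the shapes for which the amplitude can be recovered without error in finite time, and we locate the critical time to within one period. The proofs rest on a dimension-free theorem on estimating the strength of a signal in Gaussian noise, when the signal is known up to a compact group of orthogonal maps.
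\end{abstract}

\noindent{\bf Keywords:} Fractional Ornstein--Uhlenbeck processes; Periodic mean; Minimax rate; Exact recovery; Invariant Gaussian models.

\section{Introduction}

Consider the solution $X$ of
\begin{equation}\label{sde}
dX_t=\big(L(t)-\alpha X_t\big)dt+dG_t,\qquad X_0=0,
\end{equation}
where $\alpha>0$ and $L$ is bounded and has period $1$. If $G$ is a fractional Brownian motion $B^H$, then $X$ is the fractional Ornstein--Uhlenbeck process (fOU) with periodic mean. If $G$ is the process $Y^{(1)}_t=\int_0^te^{-s}dB^H_{a_s}$, $a_s=He^{s/H}$, of \cite{KS}, then $X$ is said to be of the second kind. Throughout, $H\in(\frac12,1)$ is known.

For $L=0$ the estimation of $\alpha$ is treated in \cite{KLB,HN,AM}, among many others. Suppose next that $L=\sum_i\mu_i\varphi_i$ with known bounded periodic functions $\varphi_i$, and that $n$ periods are observed. The following is known about the least squares estimator.
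\begin{itemize}
\item For $G=B^H$ and $H<\frac34$, it is consistent and asymptotically normal at rate $n^{1-H}$ (Dehling, Franke and Woerner \cite{DFW}).
\item Bajja, Es-Sebaiy and Viitasaari \cite{BEV} proved strong consistency for all $\frac12<H<1$ and corrected the limiting covariance. For the second kind they obtained strong consistency and asymptotic normality at rate $\sqrt n$.
\item The non-ergodic case is studied in \cite{SW,BEF}.
\end{itemize}

We ask how accurately the size of the periodic component can be estimated by \emph{any} method, when its shape is only assumed to be bounded. If the functions $\varphi_i$ are known exactly, the answer can be degenerate. For $H>\frac12$ a bounded drift need not be a Cameron--Martin direction of the noise, and then the path determines its coefficient. This conclusion requires the origin of time to be known with infinite precision. We therefore take
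\begin{equation}\label{mean}
L(t)=m+\mu\,\varphi(t+\tau).
\end{equation}
The shape $\varphi$ is known, measurable, bounded and $1$-periodic, with $\int_0^1\varphi=0$ and $\int_0^1\varphi^2>0$. The parameter $\theta=(\mu,\tau,m,\alpha)$ is unknown, and we want to estimate the amplitude $\mu\geq0$. The phase $\tau$ lies in an interval $J\subset[0,1]$ of positive length $|J|$, which may be very short.

Let $e_k(t)=e^{2\pi ikt}$ and $c_k=\int_0^1\varphi\,\overline{e_k}$. Let $f(\lambda)=\Gamma(2H+1)\sin(\pi H)|\lambda|^{1-2H}$ be the spectral density of fractional noise. Put
\begin{equation}\label{ell}
b_k=\frac{2|c_k|^2}{f(2\pi k)},\qquad K_d(\tau)=\sum_{k=1}^db_k\cos(2\pi k\tau),\qquad
\ell(t)=\sup_{d\geq1}\log\int_0^1e^{tK_d(\tau)}d\tau .
\end{equation}
Let $\xi=(\xi_k)_{k\geq1}$ be a sequence of complex variables whose real and imaginary parts are independent $\mathcal N(0,1)$. Let $U$ be uniform on $[0,1]$ and independent of $\xi$. We write $D(t)\in[0,\infty]$ for the Kullback--Leibler divergence of the law of $(\sqrt{tb_k}\,e_k(U)+\xi_k)_{k\geq1}$ from the law of $\xi$. It satisfies
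\begin{equation}\label{sandwich}
\ell(t/2)\leq D(t)\leq\ell(t).
\end{equation}

Our results hold for every shape $\varphi$ as above and for both kinds of process.
\begin{itemize}
\item Let $\mu$ range over $[\mu_0,\mu_1]$ with $0<\mu_0<\mu_1$, and let $m$ and $\alpha>0$ range over compact intervals. For large $T$, the minimax mean absolute error for $\mu$ lies between constant multiples of $D((1+\eps)\mu_0^2T)^{-1/2}$ and $D((1-\eps)\mu_0^2T)^{-1/2}$; see Theorem \ref{rate}.
\item The amplitude can be recovered without error in finite time if and only if $\ell(t)=\infty$ for some $t$. The critical time is within one period of $t_c/\mu^2$, where $t_c$ is the point at which $D$ becomes infinite; see Theorem \ref{exact}.
\item The rate is $T^{-1/2}$ if and only if $\sum_k k^{2H-1}|c_k|^2<\infty$. Each faster polynomial rate is the minimax rate for some continuous shape. Beyond $T^{-1/2}$, Sobolev regularity does not determine the rate; see Corollary \ref{examples} and Remark \ref{rem}.
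\end{itemize}
For Brownian noise $\sum_kb_k$ is always finite, so the fast rates have no Brownian counterpart.

The main step is Theorem \ref{invariant}, which applies to any signal in Gaussian noise that is known up to a compact group of orthogonal maps. Two nearby amplitudes correspond to two composite hypotheses, both far from pure noise, so the usual second moment computation does not compare them. Our estimator is built from the distance of the data to a sublevel set of the averaged likelihood. This distance is Lipschitz, so its fluctuations are of order one, and it is convex, so its mean grows steeply with the amplitude. The lower bound comes from adding a little noise to the data.

Let us mention the closest earlier work. Estimation of a phase is classical for signals of finite energy \cite{IH}; see \cite{HK} for discontinuous signals in diffusions, \cite{CC} for irregular shapes, and \cite{BNR} for repeated observations with independent unknown shifts. Detection of a signal against pure noise is treated in \cite{IS,ABDL}. The upper bound in \eqref{sandwich} is the second moment bound of that literature. The lower bound is of the same nature as \cite[Theorem 2]{Blk}, which compares Hellinger affinities with second moments at a rescaled signal. We do not claim that principle as new, and we include a short proof of the form we need. The averaged likelihood is the total mass of a Gaussian multiplicative chaos \cite{K,S}, and one of our examples uses the fractional moment method of that theory. The regularization inequality \eqref{harnack} below is of the type used in \cite{BGL}. To our knowledge the estimation theorems are new.

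Section 2 treats the first kind and Section 3 the second kind. Section 4 contains the theorem on invariant Gaussian models. The technical lemmas are collected in the Appendix.

\section{Amplitude estimation for fOU with periodic mean}

In this section $G=B^H$. Write $G(g)=\int g\,dG$ and $\widehat g(\lambda)=\int g(t)e^{-i\lambda t}dt$, so that
\[
E|G(g)|^2=\frac1{2\pi}\int_\R|\widehat g(\lambda)|^2f(\lambda)\,d\lambda .
\]
The proofs of Theorems \ref{rate} and \ref{exact} use only that $f$ is even, is $\mathcal C^1$ away from $0$, and satisfies
\begin{equation}\label{spec}
c(1+|\lambda|)^{1-2H}\leq f(\lambda)\leq C|\lambda|^{1-2H},\qquad|\lambda f'(\lambda)|\leq2f(\lambda),\qquad\lambda\neq0 .
\end{equation}
Put $w=\sqrt f$, $w_k=w(2\pi k)$ and
\[
x(\tau)=\big(\sqrt2\,c_ke_k(\tau)/w_k\big)_{k\geq1}.
\]
We identify $\mathbb C$ with $\R^2$ and write $\|\cdot\|$ for the Euclidean or $\ell^2$ norm. Since $|x_k(\tau)|^2=b_k$, a rotation of each coordinate shows that $D(t)$ is the divergence of the law of $\sqrt t\,x(U)+\xi$ from that of $\xi$. Let $D_d(t)$ be the same divergence for the first $d$ coordinates, so that $D_d\uparrow D$.

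The first $d$ coordinates form an invariant model in the sense of Section 4, and their inner product for the phases $0$ and $\tau$ is $K_d(\tau)$. Thus \eqref{sandwich} follows from Lemma \ref{compare}. By \eqref{immse} below, $D_d$ is nondecreasing and convex with $D_d(0)=0$. For large $d$ it is not identically zero, so
\begin{equation}\label{linear}
D(t)\geq ct\quad\text{for some $c>0$ and all large }t.
\end{equation}

Fix $0<\mu_0<\mu_1$, $m_1\geq0$ and $0<\alpha_0\leq\alpha_1$, and set
\[
\Theta=[\mu_0,\mu_1]\times J\times[-m_1,m_1]\times[\alpha_0,\alpha_1],\qquad
\mathcal R_T=\inf_{\widehat\mu}\sup_{\theta\in\Theta}E_\theta|\widehat\mu-\mu| .
\]
The infimum is over all measurable functions of $\{X_t,0\leq t\leq T\}$. We use the convention $\infty^{-1/2}=0$.

\begin{theorem}\label{rate}
Let $0<\eps<1$. There are $c,C>0$ such that, for all large $T$,
\begin{equation}\label{rateD}
c\,D\big((1+\eps)\mu_0^2T\big)^{-1/2}\leq\mathcal R_T\leq C\,D\big((1-\eps)\mu_0^2T\big)^{-1/2}.
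\end{equation}
In particular,
\begin{equation}\label{rateell}
c\,\ell\big((1+\eps)\mu_0^2T\big)^{-1/2}\leq\mathcal R_T\leq C\,\ell\big(\tfrac12(1-\eps)\mu_0^2T\big)^{-1/2}.
\end{equation}
\end{theorem}

\begin{proof}
We use Propositions \ref{above} and \ref{below}, proved below.

For the upper bound, apply Proposition \ref{above} with $n=\lfloor T\rfloor-1$, $\delta=1$, $\mu_*=\mu_0$, and $\eps/2$ in place of $\eps$. For large $T$ we have $(1-\eps/2)n\geq(1-\eps)T$. Letting $d\to\infty$ gives
\[
\mathcal R_T\leq C\Big(\sqrt{\eps D((1-\eps)\mu_0^2T)}-3\Big)^{-1},
\]
and \eqref{linear} allows us to drop the $3$ after changing $C$.

For the lower bound, let $Q_s$ be the law of $sx(\tau)+\xi$ with $\tau$ uniform on $J$. We claim that
\begin{equation}\label{KLJ}
\KL(Q_s\|Q_0)\leq D(s^2)+\log(1/|J|).
\end{equation}
Consider the first $d$ coordinates, and let $\Lambda$ be the likelihood ratio for a phase uniform on $[0,1]$. The likelihood ratio of $Q_s$ is at most $\Lambda/|J|$. By invariance, $E\log\Lambda(sx(\tau)+\xi)=D_d(s^2)$ for every $\tau$. Averaging over $J$ and letting $d\to\infty$ proves \eqref{KLJ}.

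We may assume that $B=D((1+\eps)\mu_0^2T)+\log(1/|J|)$ is finite. Fix $m$ and $\alpha$, and apply Proposition \ref{below} with $n=\lceil T\rceil+2$, $\delta=1$ and $k_0=1$. Its constant $S$ satisfies $(1+\eps/2)S^2\leq(1+\eps)T$ for large $T$. Put $h=\eps/(18\sqrt{1+B})$. Proposition \ref{close} with $\eps/2$, applied to the first $d$ coordinates, gives as $d\to\infty$
\[
\TV\big(Q_{S\mu_0},Q_{S(1+h)\mu_0}\big)\leq\tfrac14 .
\]
By Proposition \ref{below}, the laws of the observation for the amplitudes $\mu_0$ and $(1+h)\mu_0$, averaged over $\tau\in J$, obey the same bound. By \eqref{linear}, both amplitudes lie in $[\mu_0,\mu_1]$ for large $T$. The two averaged risks of any estimator add up to at least $\frac34h\mu_0$. Hence $\mathcal R_T\geq\frac38h\mu_0$, which proves \eqref{rateD}. Finally, \eqref{rateell} follows from \eqref{sandwich}.
\end{proof}

We turn to exact recovery. Define
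\[
t_c=\sup\{t\geq0:D(t)<\infty\},\qquad t_*=\sup\{t\geq0:\ell(t)<\infty\}.
\]
By \eqref{sandwich} we have $t_*\leq t_c\leq2t_*$.

\begin{theorem}\label{exact}
Let $n\geq1$ be an integer, and let $X$ be observed on $[0,T]$.
\begin{enumerate}
\item[(i)] If $T>n$, there is an estimator $\widehat\mu$ such that $P_\theta(\widehat\mu=\mu)=1$ whenever $n\mu^2>t_c$, for all $\tau$, $m$ and $\alpha>0$.
\item[(ii)] If $T<n$, and $m$ and $\alpha$ are fixed, the laws $|J|^{-1}\int_JP_\theta\,d\tau$ with $n\mu^2<t_c$ are mutually equivalent. Thus no estimator is almost surely exact, for all $\tau\in J$, at two such amplitudes.
\end{enumerate}
In particular, exact recovery in finite time is possible if and only if $t_*<\infty$.
\end{theorem}

\begin{proof}
(i) We may assume $t_c<\infty$. Take a strictly decreasing sequence $\mu_*^{(j)}\to\sqrt{t_c/n}$, and $\eps_j\in(0,\frac12]$ with $(1-\eps_j)n(\mu_*^{(j)})^2>t_c$. Since $D$ is infinite beyond $t_c$, we can choose $d_j$ so that the number $\Delta$ in Proposition \ref{above} is at least $2^j$. Let $\widehat\mu_j$ be the corresponding estimator. If $n\mu^2>t_c$, then $E_\theta|\widehat\mu_j-\mu|\leq C(\theta)2^{-j}$ for all large $j$. So $\widehat\mu=\limsup_j\widehat\mu_j$ equals $\mu$ almost surely.

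(ii) Suppose $s^2<t_c$. By \eqref{KLJ}, $Q_s\ll Q_0$, and the density is the limit of the likelihood ratios $\Lambda^J_d$ of the first $d$ coordinates. Changing finitely many coordinates multiplies $\Lambda^J_d$ by a factor that is bounded above and below uniformly in $d$. Hence $\{\limsup_d\Lambda_d^J>0\}$ is a tail event. It has positive $Q_0$-probability, so it has probability one, and $Q_s$ is equivalent to $Q_0$.

Now let $n\mu^2<t_c$. In Proposition \ref{below} take $\delta=\min(1,(n-T)/2)$, and $k_0$ so large that $S^2\mu^2<t_c$. A Markov kernel preserves equivalence. So the averaged law with $\varphi$ replaced by $\varphi_{\geq k_0}$ is equivalent to the law with $\mu=0$. For each $\tau$, restoring the frequencies below $k_0$ is a Cameron--Martin shift, which does not change the null sets.
\end{proof}

It remains to compare the observation of $X$ with the sequence $sx(\tau)+\xi$ in both directions. A \emph{$\delta$-window} is a continuous function that equals $1$ on a compact interval, is affine on the two adjacent intervals of length $\delta$, and vanishes elsewhere.

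\begin{proposition}\label{above}
Let $n,d\geq1$ be integers, $0<\delta\leq1$, $T\geq n+\delta$, $\mu_*>0$ and $0<\eps\leq\frac12$. Assume that
\[
\Delta:=\sqrt{2\eps D_d((1-\eps)n\mu_*^2)}-3>0 .
\]
Then there is an estimator $\widehat\mu$ such that $E_\theta|\widehat\mu-\mu|\leq C_\theta\,\mu_*/\Delta$ whenever $\mu\geq\mu_*$. The constant $C_\theta$ is finite for every $\theta$ and does not depend on $d$, $\eps$ or $\mu_*$. For fixed $\delta$, it is bounded uniformly in $n$ and $\theta\in\Theta$.
\end{proposition}

\begin{proof}
The constants below are uniform in $n$ and $\theta\in\Theta$.

\emph{Step 1: estimation of $\alpha$.} Extend $G$ to $\R$ with stationary increments. Then
\[
X_t=\tilde h(t)+\tilde Z_t-e^{-\alpha t}\big(\tilde h(0)+\tilde Z_0\big).
\]
Here $\tilde h(t)=\int_{-\infty}^te^{-\alpha(t-s)}L(s)ds$ is bounded and $1$-periodic, and $\tilde Z_t=\int_{-\infty}^te^{-\alpha(t-s)}dG_s$ is stationary with spectral density $f(\lambda)/(\alpha^2+\lambda^2)$. Together with \eqref{sde} and \eqref{spec}, this gives
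\begin{equation}\label{mom}
EX_t^2\leq C,\qquad E(X_{t+u}-X_t)^2\leq Cu^{2H}\quad(t\geq0,\ 0\leq u\leq1).
\end{equation}
The stationary Gaussian sequence $\tilde Z_{j+1}-\tilde Z_j$ has variance
\[
v(\alpha)=\frac1{2\pi}\int_\R\frac{|e^{i\lambda}-1|^2f(\lambda)}{\alpha^2+\lambda^2}\,d\lambda .
\]
Its spectral density is the $2\pi$-periodization of the integrand, which is bounded by \eqref{spec}. Its covariances are therefore square summable. Moreover, $X_{j+1}-X_j$ differs from $\tilde Z_{j+1}-\tilde Z_j$ by $O(e^{-\alpha j})$ in $L^4(\Omega)$. Hence $v_n=n^{-1}\sum_{j=0}^{n-1}(X_{j+1}-X_j)^2$ satisfies $E(v_n-v(\alpha))^2\leq C/n$.

Let $\widehat\alpha$ minimize $|v(\cdot)-v_n|$ over $[\alpha_0,\alpha_1]$. Since $v'$ is continuous and negative,
\begin{equation}\label{alpha}
E(\widehat\alpha-\alpha)^2\leq C/n .
\end{equation}

\emph{Step 2: Fourier coefficients of the data.} Let $\chi=\delta^{-1}\mathbf 1_{[0,n]}*\mathbf 1_{[0,\delta]}$. This is a $\delta$-window supported in $[0,T]$, and $\sum_{j\in\mathbb Z}\chi(t+j)=n$. For $k\geq1$ define the pathwise integrals
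\[
y_k=\frac{\sqrt2}{w_k\sqrt n}\int\chi\overline{e_k}\,(dX_t+\widehat\alpha X_tdt),\qquad
V_k=\frac{\sqrt2}{w_k\sqrt n}\int\chi\overline{e_k}\,X_tdt .
\]
We may represent the noise as $G(g)=W(g^w)$, where $W$ is a white noise on $\R$ and $g^w$ has Fourier transform $w\widehat g$. Then
\begin{equation}\label{decomp}
y=\mu\sqrt n\,x(\tau)+\zeta+\eta+(\widehat\alpha-\alpha)V,
\end{equation}
where
\[
\zeta_k=\sqrt{2/n}\;W(\chi\overline{e_k}),\qquad
\eta_k=\sqrt{2/n}\,\big(w_k^{-1}G(\chi\overline{e_k})-W(\chi\overline{e_k})\big).
\]
Lemma \ref{window} gives $E\|\eta\|^2\leq C/n$.

For a finite complex sequence $z$, put $\psi=\sqrt2\,\Re\sum_kz_ke_k$. Then $\langle z,\zeta\rangle=n^{-1/2}W(\chi\psi)$. Since $\sum_j\chi(t+j)^2\leq n$, its variance is at most $\int_0^1\psi^2=\|z\|^2$. So $\zeta$ is a centered Gaussian sequence with a known covariance that is at most the identity.

To bound $V$, let $\Xi(t)=n^{-1}\sum_j\chi(t+j)X_{t+j}$. This function is $1$-periodic, and $V_k=\sqrt{2n}\,w_k^{-1}\int_0^1\Xi\,\overline{e_k}$. By \eqref{mom}, $E(\Xi(t+u)-\Xi(t))^2\leq Cu^{2H}$ for $0\leq u\leq1$. We also have
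\[
w_k^{-2}\leq Ck^{2H-1}\leq C\int_0^1|e_k(u)-1|^2u^{-2H}du .
\]
Parseval's identity therefore yields
\[
E\|V\|^2\leq Cn\int_0^1\!\!\int_0^1E\big(\Xi(t+u)-\Xi(t)\big)^2u^{-2H}dt\,du\leq Cn .
\]
With \eqref{alpha} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{pert}
E\|\eta+(\widehat\alpha-\alpha)V\|\leq C .
\end{equation}
For $\theta\notin\Theta$ the left side is still finite, because $\widehat\alpha$ is bounded.

\emph{Step 3: the estimator.} Keep only the first $d$ coordinates, and let $\Sigma\leq I$ be the covariance matrix of $\zeta$. Take $\Phi$ and $\Psi$ from Proposition \ref{lip} with $s_0=\mu_*\sqrt n$. Define
\[
\overline\Phi(z)=E\,\Phi(z+\zeta'),\quad\zeta'\sim\mathcal N(0,I-\Sigma),\qquad
\widehat\mu=n^{-1/2}\,\Psi\big(\overline\Phi(y)\big).
\]
The function $\overline\Phi$ is $1$-Lipschitz. Let $s=\mu\sqrt n$. The variable $\overline\Phi(sx(\tau)+\zeta)$ has mean $E\Phi(sx(\tau)+\xi)$, which $\Psi$ maps to $s$. Its variance is at most $1$ by the Gaussian Poincar\'e inequality. Hence \eqref{decomp} gives
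\[
E_\theta|\widehat\mu-\mu|\leq\frac{\mu_*}{\Delta}\Big(1+E\|\eta+(\widehat\alpha-\alpha)V\|\Big),
\]
and \eqref{pert} completes the proof.
\end{proof}

Let $\varphi_{\geq k_0}$ denote $\varphi$ with the frequencies $|k|<k_0$ removed.

\begin{proposition}\label{below}
Let $n,k_0\geq1$ be integers, $0<\delta\leq1$ and $T\leq n-2\delta$. Fix $m$ and $\alpha$. There is a constant $C_\delta$, depending only on $\delta$ and $f$, such that the following holds with $S=\sqrt n+C_\delta k_0^{-1/2}$.

A Markov kernel that does not depend on $(\mu,\tau)$ maps the law of $S\mu x(\tau)+\xi$ to the law of $\{X_t,0\leq t\leq T\}$ with shape $\varphi_{\geq k_0}$. Moreover, adding to $L$ a real trigonometric polynomial of period $1$ and mean zero is a Cameron--Martin shift of $G$ on $[0,T]$.
\end{proposition}

\begin{proof}
Let $\chi$ be the $\delta$-window equal to $1$ exactly on $[0,T]$. Its support has length at most $n$. Let $\psi=\sum_{|k|\geq k_0}w_kz_ke_k$ be a real trigonometric polynomial, and put $\|z\|^2=\sum_{|k|\geq k_0}|z_k|^2$. Then
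\[
\frac{\widehat{\chi\psi}(\lambda)}{w(\lambda)}=\sum_kz_k\widehat\chi(\lambda-2\pi k)+\sum_kz_k\widehat\chi(\lambda-2\pi k)\Big(\frac{w_k}{w(\lambda)}-1\Big).
\]
In $L^2(d\lambda/2\pi)$, the first sum has norm $\|\chi\sum_kz_ke_k\|_{L^2(\R)}\leq\sqrt n\,\|z\|$. By Lemma \ref{window}, the second has norm at most $C\sum_k|z_k|/|k|\leq C_\delta k_0^{-1/2}\|z\|$.

For a real $g\in\mathcal C_c^\infty(0,T)$ we have $\int g\psi=\int g\chi\psi$. Parseval's identity and the Cauchy--Schwarz inequality now give
\begin{equation}\label{CM}
\Big|\int g\psi\Big|\leq S\,\|z\|\,\big(\Var\,G(g)\big)^{1/2}.
\end{equation}
With $k_0=1$ this is the Cameron--Martin assertion. Taking $z_k=w_k\widehat g(2\pi k)$ on increasing finite symmetric ranges of $k$, we also get
\begin{equation}\label{dom}
\sum_{|k|\geq k_0}w_k^2|\widehat g(2\pi k)|^2\leq S^2\,\Var\,G(g).
\end{equation}

For a sequence $y$ of polynomial growth, put
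\[
I_y(g)=\frac{\sqrt2}S\sum_{k\geq k_0}w_k\,\Re\Big(y_k\int ge_k\Big).
\]
Inequality \eqref{dom} says that $\Var\,I_\xi(g)\leq\Var\,G(g)$. Fix a sequence $(g_j)$ that is dense in $\mathcal C_c^\infty(0,T)$ for the $\mathcal C^1$ norm. There is then a centered Gaussian sequence $(N_j)$, independent of $\xi$, such that $(I_\xi(g_j)+N_j)_j$ has the law of $(G(g_j))_j$. For $y=S\mu x(\tau)+\xi$, the sequence $(I_y(g_j)+N_j)_j$ therefore has the law of
\[
\Big(\mu\int g_j(t)\varphi_{\geq k_0}(t+\tau)dt+G(g_j)\Big)_j=\Big(\int g_j(t)\big(dX_t+(\alpha X_t-m)dt\big)\Big)_j ,
\]
where $X$ has shape $\varphi_{\geq k_0}$. The right side is a continuous injective function of the continuous path $X$ started at $0$. It has a measurable inverse, and composing with this inverse gives the kernel.
\end{proof}

To illustrate the two theorems, let $(r_k)$ be the Rudin--Shapiro signs. They satisfy $\sup_t|\sum_{k\leq N}r_ke_k(t)|\leq C\sqrt N$; see \cite{R}. Since $H>\frac12$, summation by parts shows that for $\kappa\geq0$ the series
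\[
\varphi_\kappa(t)=\sum_{k\geq1}r_k\,k^{-H}(\log ek)^{-\kappa/2}\cos(2\pi kt)
\]
converges uniformly. For this continuous shape,
\[
b_k=\gamma_Hk^{-1}(\log ek)^{-\kappa},\qquad\gamma_H=\frac{(2\pi)^{2H-1}}{2\Gamma(2H+1)\sin(\pi H)} .
\]

\begin{corollary}\label{examples}
\begin{enumerate}
\item[(a)] If $\sum_{k\geq1}k^{2H-1}|c_k|^2<\infty$, then $\mathcal R_T\asymp T^{-1/2}$. Otherwise $\mathcal R_T=o(T^{-1/2})$.
\item[(b)] For $\varphi=\varphi_\kappa$, we have $\mathcal R_T\asymp(T\log T)^{-1/2}$ if $\kappa=1$, and $\mathcal R_T\asymp T^{-1/(2\kappa)}$ if $0<\kappa<1$.
\item[(c)] For $\varphi=\varphi_0$, we have $t_c=2t_*=2/\gamma_H$.
\item[(d)] If $\sum_{k\geq1}k^{4H-2}|c_k|^4=\infty$, then $t_c=0$. Every positive amplitude is then recovered exactly as soon as $T>1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $K_d$ is continuous with maximum $\sum_{k\leq d}b_k$. Hence $\ell(t)/t\to\sum_kb_k$ as $t\to\infty$, and (a) follows from \eqref{rateell}.

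For (b), let $A(z)=\sum_{k\leq z}b_k$. Up to a bounded term, $A(e^z)$ equals $\gamma_H\log(1+z)$ if $\kappa=1$, and $\gamma_Hz^{1-\kappa}/(1-\kappa)$ if $\kappa<1$. Lemma \ref{monotone} and Laplace's method give $\ell(t)\asymp t\log t$ and $\ell(t)\asymp t^{1/\kappa}$ respectively. Part (c) is contained in the same lemma.

For (d), note that $\int_0^1K_d^j\geq0$ for all $j$, because $b_k\geq0$. Expanding the exponential gives $e^{\ell(t)}\geq\frac14t^2\sum_kb_k^2=\infty$ for all $t>0$.
\end{proof}

\begin{remark}\label{rem}
Let $0<\kappa\leq\frac12$. In each dyadic block of frequencies, the shape
\[
\sum_{j\geq1}2^{-j(H-1/2)}j^{-\kappa/2}\cos(2\pi2^jt)
\]
has the same order of energy as $\varphi_\kappa$. By (d), its amplitude is recovered exactly from any $T>1$, whereas $\varphi_\kappa$ only allows a polynomial rate. Note also that, by (c), the factor $\frac12$ in \eqref{rateell} cannot be increased.
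\end{remark}

\section{Amplitude estimation for fOU of second kind with periodic mean}

Now let $G=Y^{(1)}$. The least squares rates in \cite{BEV} differ between the two kinds. For the amplitude, the optimal rates and the critical value $t_c$ coincide.

\begin{theorem}\label{second}
Theorems \ref{rate} and \ref{exact} and Corollary \ref{examples} hold for $G=Y^{(1)}$, with the same $D$, $\ell$ and $t_c$ as for $G=B^H$.
\end{theorem}

\begin{proof}
By Proposition \ref{density} below, Theorems \ref{rate} and \ref{exact} hold for $Y^{(1)}$ with $b_k$ replaced by $\tilde b_k=2|c_k|^2/\tilde f(2\pi k)$. Let $\tilde D$ be the corresponding divergence.

Given $\eps>0$, choose $k_0$ such that $\tilde b_k\leq(1+\eps)b_k$ for $k\geq k_0$. Consider the coordinates $k\geq k_0$ of the sequence defining $\tilde D(t)$. They are obtained from those defining $D((1+\eps)t)$ by shrinking each coordinate and adding independent noise, in a way that preserves the law of $\xi$. By the chain rule and convexity, the remaining coordinates add at most $\frac t2\sum_{k<k_0}\tilde b_k$ to the divergence. Thus
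\[
\tilde D(t)\leq D((1+\eps)t)+C_\eps t,
\]
and the same holds with $D$ and $\tilde D$ exchanged. So $t_c$ is the same for both. By \eqref{linear}, the term $C_\eps t$ can be absorbed into the constants of \eqref{rateD}. Since $\eps$ is arbitrary, the result follows.
\end{proof}

\begin{proposition}\label{density}
The increments of $Y^{(1)}$ have a spectral density $\tilde f$ that satisfies \eqref{spec}. Moreover, $\tilde f(\lambda)/f(\lambda)\to1$ as $|\lambda|\to\infty$.
\end{proposition}

\begin{proof}
The change of variables $s\mapsto a_s$ gives $E(\int g\,dY^{(1)})^2=\iint g(s)g(t)r(s-t)\,ds\,dt$, where (see \cite{KS,BEV})
\[
r(u)=H(2H-1)H^{2H-2}e^{-(1-H)|u|/H}\big(1-e^{-|u|/H}\big)^{2H-2}.
\]
By the binomial series, $r(u)=\sum_{j\geq0}p_je^{-\beta_j|u|}$, with $\beta_j=(j+1-H)/H$ and positive coefficients $p_j\asymp(j+1)^{1-2H}$. Hence
\[
\tilde f(\lambda)=\sum_{j\geq0}\frac{2p_j\beta_j}{\beta_j^2+\lambda^2}\asymp(1+|\lambda|)^{1-2H}.
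\]
Termwise differentiation gives $|\lambda\tilde f'(\lambda)|\leq2\tilde f(\lambda)$, so \eqref{spec} holds.

The substitution $z=e^{-u/H}$ turns $\int_0^\infty e^{-i\lambda u}r(u)du$ into a beta integral, which yields
\[
\tilde f(\lambda)=2H^{2H}\Gamma(2H)\,\Re\frac{\Gamma(1-H+iH\lambda)}{\Gamma(H+iH\lambda)} .
\]
As $\lambda\to\infty$, the quotient is $(iH\lambda)^{1-2H}(1+o(1))$. Since $\Re i^{1-2H}=\sin(\pi H)$, we get $\tilde f/f\to1$.
\end{proof}

\section{Amplitude estimation in invariant Gaussian models}

Let $\mathcal O$ be the orbit of a point of $\R^N$ under a compact group of orthogonal maps, and let $\pi$ be the invariant probability on $\mathcal O$. We observe
\[
Y=su+\xi,\qquad\xi\sim\mathcal N(0,I_N),
\]
where $s\geq0$ and $u\in\mathcal O$ are unknown. Besides an unknown phase, this covers unknown rotations, permutations and sign changes. If $u$ has law $\pi$, the law $P_s$ of $Y$ has density
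\[
\Lambda_s(y)=\int e^{s\langle u,y\rangle-s^2\|u\|^2/2}\pi(du)
\]
with respect to $P_0$. In this section and in Lemma \ref{compare}, we write
\[
D(t)=\KL(P_{\sqrt t}\|P_0),\qquad\ell(t)=\log\iint e^{t\langle u,v\rangle}\pi(du)\pi(dv).
\]

\begin{theorem}\label{invariant}
For every dimension, group and orbit, every $s_0>0$ and every $0<\eps\leq\frac12$,
\[
\frac{\eps}{24\sqrt{1+D((1+\eps)s_0^2)}}\ \leq\ \inf_{\widehat s}\ \sup_{s_0\leq s\leq2s_0,\ u\in\mathcal O}\frac{E|\widehat s-s|}{s_0}\ \leq\ \frac{3}{\sqrt{\eps D((1-\eps)s_0^2)}} .
\]
\end{theorem}

\begin{proof}
Put $z=\sqrt{2\eps D((1-\eps)s_0^2)}$. If $z\leq4$, the estimator $\widehat s=s_0$ has relative risk at most $1\leq4/z$. If $z>4$, take $\widehat s=\Psi(\Phi(Y))$ from Proposition \ref{lip} below. Since $\Var\,\Phi(Y)\leq1$, its relative risk is at most $1/(z-3)\leq4/z$. This proves the upper bound.

For the lower bound, apply Proposition \ref{close} with $\nu=\pi$ and $B=D((1+\eps)s_0^2)$. The risks of any estimator under $P_{s_0}$ and $P_{(1+h)s_0}$ add up to at least $\frac34hs_0$. One of them is therefore at least $\frac38hs_0$, which is the stated bound.
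\end{proof}

We shall use the entropy inequality
\begin{equation}\label{DV}
\int\psi\,dQ\leq\log\int e^\psi dP+\KL(Q\|P).
\end{equation}

\begin{proposition}\label{lip}
Let $s_0>0$ and $0<\eps\leq\frac12$. Assume that $\Delta=\sqrt{2\eps D((1-\eps)s_0^2)}-3$ is positive. Then there are a $1$-Lipschitz function $\Phi:\R^N\to\R$ and an $(s_0/\Delta)$-Lipschitz function $\Psi:\R\to\R$ such that
\[
\Psi\big(E\,\Phi(su+\xi)\big)=s\qquad\text{for all }s\geq s_0,\ u\in\mathcal O .
\]
\end{proposition}

\begin{proof}
Let $\rho=\sqrt{1-\eps}$, and define
\[
\mathcal K=\{y:\Lambda_{\rho^2s_0}(y)\leq2\},\qquad\Phi(y)=\mathrm{dist}(y,\mathcal K).
\]
The set $\mathcal K$ is closed, convex and invariant under the group. Markov's inequality gives $P_0(\mathcal K)\geq\frac12$. So $\Phi$ is convex, invariant and $1$-Lipschitz. It follows that $M(s)=E\,\Phi(su+\xi)$ is convex in $s$ and does not depend on $u\in\mathcal O$. By the Poincar\'e inequality, $\Var\,\Phi(su+\xi)\leq1$. Since $\Phi(\xi)=0$ with probability at least $\frac12$, this implies $M(0)\leq\sqrt2$.

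We now bound $M(s_0)$ from below. Let $\xi'$ be an independent copy of $\xi$. A Gaussian integration gives, for every $y'$,
\[
E\,\Lambda_{\rho s_0}(\rho y'+\sqrt\eps\,\xi')=\Lambda_{\rho^2s_0}(y').
\]
Given $y$, let $y'$ be its projection on $\mathcal K$. Apply \eqref{DV} with $\psi=\log\Lambda_{\rho s_0}$, $Q=\mathcal N(\rho y,\eps I)$ and $P=\mathcal N(\rho y',\eps I)$. We obtain
\begin{equation}\label{harnack}
E\log\Lambda_{\rho s_0}(\rho y+\sqrt\eps\,\xi')\leq\log2+\frac{1-\eps}{2\eps}\,\Phi(y)^2 .
\end{equation}
If $Y$ has law $P_{s_0}$, then $\rho Y+\sqrt\eps\,\xi'$ has law $P_{\rho s_0}$. Integrating \eqref{harnack} with respect to $P_{s_0}$ therefore gives
\[
D((1-\eps)s_0^2)\leq\log2+\frac{1-\eps}{2\eps}\big(M(s_0)^2+1\big).
\]
Since $2\eps\leq1$, it follows that $2\eps D((1-\eps)s_0^2)\leq M(s_0)^2+1+\log2$. As $\sqrt{1+\log2}+\sqrt2<3$, we conclude that $M(s_0)-M(0)\geq\Delta$.

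By convexity, every difference quotient of $M$ on $[s_0,\infty)$ is at least $\Delta/s_0$. Take for $\Psi$ the inverse of $M$ on $[M(s_0),\infty)$, extended by the constant $s_0$ to the left of $M(s_0)$.
\end{proof}

The next proposition needs no invariance.

\begin{proposition}\label{close}
Let $u$ have a compactly supported law $\nu$ on $\R^N$ and be independent of $\xi$. Let $Q_s$ be the law of $su+\xi$. Let $s_0>0$ and $0<\eps\leq\frac12$, and assume $\KL(Q_{s_0\sqrt{1+\eps}}\|Q_0)\leq B$. Then
\[
\TV\big(Q_{s_0},Q_{(1+h)s_0}\big)\leq\frac14\qquad\text{for}\quad h=\frac{\eps}{9\sqrt{1+B}} .
\]
\end{proposition}

\begin{proof}
Let $q(t)=E\|E[u\,|\,\sqrt t\,u+\xi]\|^2$. A weaker signal is obtained from a stronger one by rescaling and adding noise, so $q$ is nondecreasing by Jensen's inequality. By \cite{GSV}, the mutual information between $u$ and $\sqrt t\,u+\xi$ has derivative $\frac12(E\|u\|^2-q(t))$. This mutual information equals $\frac t2E\|u\|^2-\KL(Q_{\sqrt t}\|Q_0)$. Therefore
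\begin{equation}\label{immse}
\KL(Q_{\sqrt t}\|Q_0)=\frac12\int_0^tq(r)\,dr .
\end{equation}
With $s_1^2=(1+\eps/2)s_0^2$, we deduce that $q(s_1^2)\leq4B/(\eps s_0^2)$.

Let $s_0\leq s\leq(1+h)s_0$. Since $h\leq\eps/9$, we have $s^2\leq(1+\eps/4)s_0^2$. Put $\rho=s/s_1$ and $\sigma^2=1-\rho^2$, so that $\sigma^2\geq\eps/5$. With an independent copy $\xi'$ of $\xi$, set
\[
Y_1=s_1u+\xi,\qquad Y=\rho Y_1+\sigma\xi',\qquad\bar u=E[u\,|\,Y_1].
\]
The pair $(u,Y)$ has the law of $(u,su+\xi)$. Let $\psi$ be smooth, with bounded gradient and $|\psi|\leq1$. Conditioning on $(Y_1,\xi')$ and then integrating by parts in $\xi'$, we find
\[
\frac d{ds}\int\psi\,dQ_s=E\langle u,\nabla\psi(Y)\rangle=E\langle\bar u,\nabla\psi(Y)\rangle=\frac1\sigma E\big[\psi(Y)\langle\bar u,\xi'\rangle\big].
\]
The last expression is at most $\sqrt{q(s_1^2)}/\sigma\leq\sqrt{20B}/(\eps s_0)$ in absolute value. Integrating in $s$ and taking the supremum over $\psi$ gives
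\[
\TV\big(Q_{s_0},Q_{(1+h)s_0}\big)\leq\frac{h\sqrt{5B}}{\eps}\leq\frac{\sqrt5}9<\frac14 .\qedhere
\]
\end{proof}

\begin{remark}
Our theorems concern the order of the risk for the amplitude. We do not obtain the exact constant, a limit law, or the optimal rate for the phase of an arbitrary shape. We make no claim about the computational cost of the estimator.
\end{remark}

\section{Appendix}

The first lemma gives \eqref{sandwich}. Its relation to \cite{IS,Blk} was described in the Introduction.

\begin{lemma}\label{compare}
In the setting of Section 4, $\ell(t/2)\leq D(t)\leq\ell(t)$ for all $t\geq0$.
\end{lemma}

\begin{proof}
After rescaling the orbit we may take $t=1$. Jensen's inequality gives $D(1)\leq\log\int\Lambda_1^2dP_0=\ell(1)$.

For the lower bound, define for $0\leq r\leq1$
\[
F(r,y)=\iint\exp\Big(\frac12\langle u+v,y\rangle-\frac r8\|u-v\|^2\Big)\pi(du)\pi(dv).
\]
Let $[\,\cdot\,]$ denote the average over $(u,v)$ with weight proportional to the integrand, and let $\bar u=[u]=[v]$. Then
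\[
\Big(\partial_r+\frac12\sum_i\partial_{y_i}^2\Big)\log F=\frac18\big[\|u+v-2\bar u\|^2-\|u-v\|^2\big]=\frac12\big[\langle u-\bar u,v-\bar u\rangle\big].
\]
This is nonnegative, because $e^{-r\|u-v\|^2/8}$ is a positive semidefinite kernel. The derivatives of $\log F$ are bounded. It\^o's formula therefore gives, for $x\in\mathcal O$,
\[
E\log F(1,x+\xi)\geq\log F(0,x)=2\ell(\tfrac12),
\]
where the equality uses invariance. On the other hand, $EF(1,\xi)=e^{\ell(1/2)}$. Now \eqref{DV} with $\psi=\log F(1,\cdot)$ gives $D(1)\geq2\ell(\frac12)-\ell(\frac12)$.
\end{proof}

\begin{lemma}\label{window}
Assume \eqref{spec}, and let $\chi$ be a $\delta$-window with $0<\delta\leq1$. For every integer $k\neq0$ and both choices of sign,
\[
\int_\R|\widehat\chi(\lambda-2\pi k)|^2\Big(\big(w(\lambda)/w_k\big)^{\pm1}-1\Big)^2d\lambda\leq\frac{C}{\delta^2k^2},
\]
where $C$ depends only on $f$.
\end{lemma}

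\begin{proof}
First suppose $|\lambda-2\pi k|\leq\pi|k|$. Since $|(\log w)'(\lambda)|\leq1/|\lambda|$, the squared bracket is at most $C(\lambda-2\pi k)^2/k^2$. Moreover, $\int\lambda^2|\widehat\chi(\lambda)|^2d\lambda=2\pi\int(\chi')^2=4\pi/\delta$. So this region contributes at most $C/(\delta k^2)$.

Elsewhere, $|\lambda-2\pi k|\geq c(|\lambda|+|k|)$. The measure $\chi''$ has total variation at most $4/\delta$, so $|\widehat\chi(\lambda)|\leq4/(\delta\lambda^2)$. By \eqref{spec}, this region contributes at most
\[
\frac C{\delta^2}\int_\R\frac{1+|\lambda/k|^{1-2H}+|\lambda/k|^{2H-1}}{(|\lambda|+|k|)^4}\,d\lambda\leq\frac{C}{\delta^2|k|^3}.\qedhere
\]
\end{proof}

The last lemma uses the notation of Section 2. Its second part is the classical threshold for log-correlated chaos \cite{K}, and we include the short argument.

\begin{lemma}\label{monotone}
Assume that $kb_k$ is nonincreasing, and let $A(z)=\sum_{k\leq z}b_k$. Then
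\[
\ell(t)=\log\int_0^\infty e^{tA(e^z)-z}dz+O(1+t),
\]
and the two sides are infinite for the same values of $t$. If $b_k=\gamma/k$ with $\gamma>0$, then $t_*=1/\gamma$ and $t_c=2/\gamma$.
\end{lemma}

\begin{proof}
Let $0<|\tau|\leq\frac12$ and $N=\lfloor1/|\tau|\rfloor$. Since $b_k\leq b_1/k$, we have $\sum_{k\leq N}b_k(1-\cos2\pi k\tau)\leq2\pi^2b_1$. Summation by parts gives $|\sum_{N<k\leq d}b_k\cos2\pi k\tau|\leq b_{N+1}/|\sin\pi\tau|\leq b_1$. Hence, uniformly in $d$ and $\tau$,
\begin{equation}\label{Kapprox}
K_d(\tau)=A\big(\min(d,1/|\tau|)\big)+O(1).
\end{equation}
The first assertion follows by monotone convergence and the substitution $|\tau|=e^{-z}$.

Let $b_k=\gamma/k$. The first assertion gives $t_*=1/\gamma$, so $t_c\leq2/\gamma$. Conversely, let $t<2/\gamma$, and choose $p\in(0,1)$ with $(1+p)t\gamma<2$. Keep the first $d$ coordinates. By invariance, $D_d(t)=E\log\sum_{j\geq1}M_j$, where
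\[
M_j=\int_{2^{-j-1}<|\tau|\leq2^{-j}}\exp\Big(tK_d(\tau)-\frac t2K_d(0)+\sqrt t\,\langle x(\tau),\xi\rangle\Big)d\tau .
\]
Let $A_j=A(\min(d,2^j))$, and let $Z_j$ be the contribution of the coordinates $k\leq\min(d,2^j)$ to $\sqrt t\,\langle x(0),\xi\rangle$. Then $Z_j\sim\mathcal N(0,tA_j)$. A Gaussian integration and \eqref{Kapprox} give
\[
E\big[M_je^{-(1-p)Z_j}\big]\leq C\,2^{-j}e^{(1+p^2)tA_j/2},
\]
with $C$ independent of $j$ and $d$. By H\"older's inequality,
\[
EM_j^p\leq\Big(E\big[M_je^{-(1-p)Z_j}\big]\Big)^p\big(Ee^{pZ_j}\big)^{1-p}\leq C\,2^{-jp}e^{p(1+p)tA_j/2}.
\]
Since $A_j\leq\gamma(1+j\log2)$, the right side is summable in $j$, uniformly in $d$. Jensen's inequality and the subadditivity of $z\mapsto z^p$ give $D_d(t)\leq p^{-1}\log\sum_jEM_j^p$. Thus $D(t)<\infty$.
\end{proof}

\end{document}
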